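\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\amp}{\bar\sigma_p}
\newcommand{\fopt}{f^\star}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\DSD}{\texttt{DSD}}
\newcommand{\BD}{\texttt{BD}}
\title{Policy Gradient for LQR Converges Exponentially\\ under Every Power Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a Linear Quadratic Regulator (LQR) is learned by policy gradient, and that the gradients reach the decision-maker through an additive-noise channel with an average power constraint. Verma, Mitra, Ye and Gupta obtained an expected error of order $1/T$ after $T$ transmissions, provided that the power exceeds a threshold set by the largest noise amplitude. We show that in the same model the error can be made exponentially small in $T$ at every positive power, with all iterates stabilizing almost surely. We first treat smooth Polyak--{\L}ojasiewicz functions with condition number $\kappa$ and obtain an exponent of order $\min\{1,\rho\}/\kappa$, where $\rho$ is the signal-to-noise ratio. For large $\kappa$ and large dimension, we prove that no encoder and decoder improve this exponent on that class by more than an absolute factor. We then apply the scheme to LQR, and show that almost-sure stability forces a start-up delay.
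\end{abstract}

\section{Introduction}

Policy gradient with exact gradients solves the LQR problem at a linear rate, although the cost is not convex \cite{fazel}. In a networked system, the gradient is measured by a worker and used by a distant server. One then asks how much of this rate survives the link, and whether the controllers tried along the way remain stabilizing. Over a noiseless link with a large enough bit rate, both properties survive \cite{aqgd}.

Verma, Mitra, Ye and Gupta \cite{verma} posed the question for a noisy analog link with an average power budget. Their Power-Allocated Gradient Descent (\texttt{PAGD}) sends a scaled gradient and optimizes the sequence of scale factors. Its error bound is a geometric term plus a term of order $1/T$. For LQR, the budget must exceed a threshold that is at least twice the square of the largest noise amplitude. We remove both the $1/T$ term and the threshold, keeping their channel, gradient oracle, downlink and power constraint.

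Two lines of work are related. The first designs algorithms for imperfect links. Linear convergence under quantization is proved in \cite{magnusson,lkh,aqgd}, where the server receives every symbol without error. For noisy links, \cite{jha} gives polynomial rates for stochastic convex optimization, and the recent federated LQR method of \cite{rostami} converges to a neighborhood of the optimum and is stabilizing with high probability. It is classical that feedback lets one convey a fixed real number with exponentially small mean-square error \cite{sk}. That scheme constrains the power only in expectation and places no safety requirement on intermediate estimates.

The second line proves lower bounds. Deterministic methods need $\Omega(\kappa\log(1/\varepsilon))$ exact gradients under the Polyak--{\L}ojasiewicz (PL) condition \cite{yue}. For strongly convex functions and a worker that chooses its own evaluation points, the exponent of quantized gradient descent is essentially the \emph{minimum} of an optimization exponent and a channel exponent \cite{lkh}. In our setting it is their \emph{product}. The closest precedent for a product bound is due to Menart and Nikolov \cite{menart}, who treat nonsmooth convex functions and information-limited oracles.

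\textbf{Outline and Contributions:}
Section~\ref{sec:form} describes the model, and Section~\ref{sec:opt} studies the underlying optimization problem. Under global assumptions, Theorem~\ref{thm:global} gives error $\exp(-\Omega(T\min\{1,\rho\}/\kappa))$ using only two moments of the noise, and Theorem~\ref{thm:lower} gives a matching lower bound for arbitrary schemes. Our main result, Theorem~\ref{thm:local}, attains the same order of exponent under local assumptions without ever leaving the prescribed sublevel set. Section~\ref{sec:lqr} gives the consequence for LQR (Theorem~\ref{thm:lqr}) and shows that a start-up delay is necessary (Proposition~\ref{prop:delay}).

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and identify gains with vectors, so that they carry the Frobenius norm. Hessians carry the operator norm. The projection onto the ball of radius $r$ about the origin is $\Pi_r$, and $e_1$ is the first coordinate vector. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

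\section{Problem Formulation}\label{sec:form}

\textbf{The LQR problem:} The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $(A,B)$ controllable, and i.i.d.\ centered disturbances of covariance $\Sigma_w\succ0$. Given $Q,R\succ0$, a stabilizing policy $u_k=Kx_k$ has average cost
\[
J(K)=\operatorname{trace}\big((Q+K^\top RK)\Sigma_K\big),\qquad
\Sigma_K=\Sigma_w+(A+BK)\Sigma_K(A+BK)^\top .
\]
We set $J(K)=\infty$ for other gains and $J^\star=\min_KJ(K)$. The matrices $A,B$ are unknown. As in \cite{verma}, a stabilizing $K_0$ is given, and at time $t$ the worker obtains the exact gradient $\nabla J(K_t)\in\R^d$, $d=mn$, at the server's current gain.

\textbf{Communication Constraint:} At time $t$ the worker sends $s_t\in\R^d$ and the server receives $y_t=s_t+n_t$. The server returns $K_{t+1}$ and $y_t$ without noise, as in \cite[Algorithm 1]{verma}. A \emph{scheme} specifies $K_{t+1}$ as a measurable function of $y_0,\dots,y_t$, and $s_t$ as a measurable function of $y_0,\dots,y_{t-1}$ and the gradients seen up to time $t$. Both may use a shared random seed independent of the noise. We require
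\begin{equation}\label{eq:power}
\sum_{t=0}^{T-1}\norm{s_t}^2\le T\amp^2\qquad\text{almost surely}.
\end{equation}
\texttt{PAGD} is the scheme $s_t=\sigma_t\nabla J(K_t)/G$, $K_{t+1}=K_t-\eta Gy_t/\sigma_t$, where $G$ bounds the gradient and $\sum_t\sigma_t^2\le T\amp^2$.

\begin{assumption}\label{as:var}
The $n_t$ are independent, with $\E n_t=0$ and $\E\norm{n_t}^2\le\sigma_N^2$, where $\sigma_N>0$.
\end{assumption}
\begin{assumption}\label{as:bdd}
Almost surely $\norm{n_t}\le\Delta$ for all $t$, where $\Delta>0$.
\end{assumption}
Throughout, we write
\[
\rho=\amp^2/\sigma_N^2,\qquad \alpha=\min\{1,\rho\}.
\]

\textbf{Problem considered:}
\begin{problem}[$\cP_0$]
Under Assumptions~\ref{as:var} and~\ref{as:bdd}, find a scheme that obeys \eqref{eq:power}, keeps every $K_t$ stabilizing almost surely, and makes $\E[J(K_T)-J^\star]$ small.
\end{problem}

\section{Optimization Problem}\label{sec:opt}

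\textbf{Optimization setup:} We replace $J$ by a function $f$ on $\R^d$ with finite infimum $\fopt$, and the gains by iterates $x_t$. Put $z(x)=f(x)-\fopt$. The function is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. It is \emph{$\mu$-PL} on a set if $\norm{\nabla f(x)}^2\ge2\mu z(x)$ there. We assume $\kappa:=L/\mu\ge2$, which can be arranged by enlarging $L$, and put
\[
\epsilon=\frac{\alpha}{2800\,\kappa}.
\]

Power allocation alone cannot remove the $1/T$ term. Take $f(x)=\mu\norm{x}^2/2$ and $\E\norm{n_t}^2=\sigma_N^2$. The last step of \texttt{PAGD} adds the independent centered vector $-\eta Gn_{T-1}/\sigma_{T-1}$. Since $\sigma_{T-1}^2\le T\amp^2$, every allocation has expected error at least $\mu\eta^2G^2/(2\rho T)$.

\textbf{Proposed Scheme:} In Direction-and-Scale Descent (\DSD, Algorithm~\ref{alg:dsd}), the worker sends the direction of the gradient and then a sign that asks for a longer or a shorter step. The channel noise is thus multiplied by the step length, which shrinks with the error. When $\rho$ is small, a single received sign carries little information. The server does not try to decode it, and the step length performs a random walk with a drift in the requested direction.

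The two-sided adjustment follows the zooming quantizers of \cite{zoom}. A potential that combines the optimality gap with the step length is standard in stochastic line search \cite{paquette}. We multiply such a potential by a small power of its ratio to the squared step length, so that it contracts in expectation even when the step is far too short.

\begin{algorithm}[t]
\caption{Direction-and-Scale Descent, \DSD$(\bar x,Z)$}\label{alg:dsd}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $(x,\ell,j)=(\bar x,Z,0)$. Both sides track this state.
\For{each pair of channel uses, with $r=\sqrt{\ell/L}$,}
\State \textbf{At Worker:} Let $w=\nabla f(x)/\norm{\nabla f(x)}$, or $w=0$ if $\nabla f(x)=0$.
\State \quad Let $b=1$ if $\norm{\nabla f(x)}\ge16Lr$, and $b=-1$ otherwise. Send $\amp w$, then $\amp be_1$.
\State \textbf{At Server:} From the outputs $y,y'$ form $\hat w=\Pi_1(\alpha y/\amp)$ and $\hat b=\inp{e_1}{\Pi_1(\alpha y'/\amp)}$.
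\State \quad Set $x\gets x-r\hat w$, $\ \ell\gets\ell(1+\hat b/8)$, $\ j\gets j+1$.
\State \quad \emph{Version with restarts only:} if $\ell>2Z(1-\epsilon)^j$, set $(x,\ell,j)\gets(\bar x,Z,0)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global Constraints}

\begin{problem}[$\cP_1$]
Let $f$ be $L$-smooth and $\mu$-PL on $\R^d$, with $z(x_0)\le Z$ for a known $Z>0$. Under Assumption~\ref{as:var}, find a scheme that obeys \eqref{eq:power} and makes $\E z(x_T)$ small.
\end{problem}
No bound on the gradient is needed. If $\norm{\nabla f(x_0)}\le G$, as in \cite{verma}, one may take $Z=G^2/(2\mu)$.

\begin{theorem}\label{thm:global}
Consider $\cP_1$ with any $\amp>0$. Then \DSD$(x_0,Z)$ without restarts has $\norm{s_t}\le\amp$ for all $t$, and for every $T$,
\[
\E[f(x_T)-\fopt]\le36\,Z\Big(1-\frac{\alpha}{1400\,\kappa}\Big)^{\lfloor T/2\rfloor}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:global}. We have not optimized the numerical constants. The dependence on $\kappa$ and $\rho$, however, is the best possible.

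\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $d\ge C\kappa^2\log(\kappa/\alpha)$. Let $\zeta_t$ be i.i.d.\ $\mathcal N(0,\sigma_N^2I/d)$, and let the noise be either $n_t=\zeta_t$ or $n_t=\zeta_t\mathbf 1\{\norm{\zeta_t}\le2\sigma_N\}$. Let $T\ge1$, and take any scheme that obeys \eqref{eq:power}, even if only in expectation, for all $f$ in $\cP_1$. Then some $f$ in $\cP_1$ with $\fopt=0$ satisfies
\[
\E[f(x_T)-\fopt]\ge c\,Z\exp(-C\alpha T/\kappa).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Under these conditions, reaching error $\varepsilon Z$ for small $\varepsilon$ takes $\Theta\big(\kappa(1+1/\rho)\log(1/\varepsilon)\big)$ channel uses. In particular, varying the power over time gains at most a constant factor.

\subsection{Optimization Problem: Locally Constrained}

The LQR cost is regular only on sublevel sets. We adopt the hypotheses of the local theorem of \cite{verma}.

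\begin{assumption}\label{as:local}
Let $f:\R^d\to[0,\infty]$, $v>0$, $\cX=\{x:f(x)\le v\}$ and $f(x_0)\le v/2$. On $\cX$, the function is $\mu$-PL and $\norm{\nabla f}\le G$. Whenever $x\in\cX$ and $\norm{x'-x}\le D$, it is finite and differentiable at $x'$, and $\norm{\nabla f(x')-\nabla f(x)}\le L\norm{x'-x}$. Here $G,D>0$.
\end{assumption}

An unlucky noise sequence can drive \DSD{} out of $\cX$. We therefore begin with Burst Descent (\BD, Algorithm~\ref{alg:bd}), which saves energy until one transmission can dominate the noise. It sends the error in the server's estimate of the gradient. This is an analog version of the adaptively quantized method of \cite{aqgd}, from which we take the range recursion and the form of the Lyapunov function. Once \BD{} reaches a point $\bar x$ with a small gap, a known ball about $\bar x$ lies in $\cX$, and the restart rule confines \DSD{} to that ball.

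Fix $0<\eta\le\min\{D/G,1/(4L)\}$ and define
\begin{gather}
\tau=\Big\lceil\frac{2\Delta^2}{\amp^2}\Big\rceil,\qquad
\gamma=\frac{\Delta}{\sqrt\tau\,\amp},\qquad
k_0=\min\Big\{k\ge0:\gamma^{2k+2}G^2\le\frac{\mu v}2\Big\},\label{eq:par1}\\
H=\frac{\min\{v,LD^2\}}2,\qquad Z=\frac{H\epsilon^2}{16},\qquad
T_0=\tau\Big(k_0+\Big\lceil\frac{\log(v/Z)}{\mu\eta}\Big\rceil\Big).\label{eq:par2}
\end{gather}

\begin{algorithm}[t]
\caption{Burst Descent, \BD}\label{alg:bd}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $(x,\hat g,E)=(x_0,0,G)$. Both sides track this state.
\For{frames $k=1,2,\dots$ of $\tau$ channel uses each}
\State \textbf{At Worker:} Send $0$ for $\tau-1$ uses, then send $\sqrt\tau\,\amp(\nabla f(x)-\hat g)/E$.
\State \textbf{At Server:} With $y$ the last output, set $\hat g\gets\Pi_G\big(\hat g+Ey/(\sqrt\tau\,\amp)\big)$, then $E\gets\gamma E$.
\State \quad If $k>k_0$, set $x\gets x-\eta\hat g$ and $E\gets E+\eta L\norm{\hat g}$.
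\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exponential convergence under local conditions]\label{thm:local}
Let Assumptions~\ref{as:var}--\ref{as:local} hold, and let $\amp>0$ be arbitrary. Each of the following schemes obeys \eqref{eq:power} for every $T$ and keeps all iterates in $\cX$ almost surely.
\begin{enumerate}[(a)]
\item Run \BD{} throughout. Then, almost surely, for every $T$,
\[
f(x_T)-\fopt\le(1-\mu\eta)^{\lfloor T/\tau\rfloor-k_0}\big(f(x_0)-\fopt+\tfrac54\mu\eta v\big).
\]
\item Run \BD{} until time $T_0$, and then \DSD$(x_{T_0},Z)$ with restarts. Then, for every $T\ge T_0$,
\[
\E[f(x_T)-\fopt]\le v\Big(1-\frac{\alpha}{2800\,\kappa}\Big)^{\lfloor(T-T_0)/2\rfloor}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:local}.

\textbf{Discussion:} The local theorem of \cite{verma} requires $\amp^2\ge2G^2\Delta^2/(\mu v)$. If $\cX\neq\R^d$, as for LQR, the PL inequality at a boundary point of $\cX$ gives $G^2\ge2\mu(v-\fopt)\ge\mu v$. Their condition then implies $\amp^2\ge2\Delta^2$, $\tau=1$ and $k_0=0$. In their regime, part (a) therefore keeps their factor $(1-\mu\eta)^T$, has no $1/T$ term, and holds almost surely.

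Below their threshold, part (a) slows down by a factor that depends on the peak noise $\Delta^2$, which can be much larger than the variance. Part (b) pays for $\Delta$ only once: the quantities $\Delta,G,D,v$ enter the delay $T_0$ but not the exponent.

That exponent is optimal up to an absolute factor when $\kappa$ and $d$ are as in Theorem~\ref{thm:lower}, $\Delta\ge2\sigma_N$ and $G^2\ge2Lv$. Indeed, the truncated noise of that theorem then satisfies Assumptions~\ref{as:var} and~\ref{as:bdd}. Its functions with initial gap at most $v/2$ satisfy Assumption~\ref{as:local} for every $D$, since $\norm{\nabla f}^2\le2Lf$.

\section{Solution to LQR problem}\label{sec:lqr}

Let $\beta_0,\sigma_w,\bar J>0$ and $\psi\ge1$ be known constants such that, after scaling the cost,
\[
\beta_0I\preceq Q\preceq I,\quad\beta_0I\preceq R\preceq I,\quad\Sigma_w\succeq\sigma_w^2I,\quad\norm B\le\psi,\quad J^\star\le\bar J/4,\quad J(K_0)\le\bar J/2.
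\]
Put $\mathcal K=\{K:J(K)\le\bar J\}$. Every gain in $\mathcal K$ is stabilizing. We use the following known estimates.

\begin{lemma}[{\cite[Lemma 5.1]{aqgd}, restated in \cite[Lemma 1]{verma}}]\label{lem:lqr}
Let $\zeta=\sqrt{\bar J/(\beta_0\sigma_w^2)}$. Then $\zeta\ge1$, and $J$ satisfies Assumption~\ref{as:local} with $v=\bar J$ and
\[
G=\frac{2\bar J}{\beta_0\sigma_w^2}\sqrt{(\sigma_w^2+\psi^2\bar J)\bar J},\qquad
D=\frac1{\psi\zeta^3},\qquad L=\frac{112\sqrt n\,\bar J\psi^2\zeta^8}{\beta_0},\qquad\mu=\frac{2\bar J}{\zeta^4}.
\]
\end{lemma}
These constants give $\kappa\ge56$, so Theorem~\ref{thm:local} applies with $f=J$ and yields the next result.

\begin{theorem}\label{thm:lqr}
Consider $\cP_0$ with any $\amp>0$ and the parameters of Lemma~\ref{lem:lqr} and \eqref{eq:par1}--\eqref{eq:par2}. Both schemes of Theorem~\ref{thm:local} obey \eqref{eq:power} and keep every $K_t$ in $\mathcal K$ almost surely. The first satisfies $J(K_T)-J^\star\le\bar J(1-\mu\eta)^{\lfloor T/\tau\rfloor-k_0}$ almost surely. The second satisfies
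\[
\E[J(K_T)-J^\star]\le\bar J\Big(1-\frac{\mu}{2800\,L}\min\Big\{1,\frac{\amp^2}{\sigma_N^2}\Big\}\Big)^{\lfloor(T-T_0)/2\rfloor},\qquad T\ge T_0 .
\]
\end{theorem}

The delay $T_0$ contains the factor $\Delta^2/\amp^2$. A delay of this order is unavoidable, however small the noise variance is.

\begin{proposition}\label{prop:delay}
Consider the two scalar plants with $A=0.95$, $B=\pm1$, $Q=R=\Sigma_w=1$ and $K_0=0$. Let $T\le\Delta^2/(16\amp^2)$. There is an i.i.d.\ noise satisfying Assumptions~\ref{as:var} and~\ref{as:bdd} for which the following holds. If a scheme obeys \eqref{eq:power} and has almost surely stabilizing iterates on each of the two plants, then $\E[J(K_T)-J^\star]\ge2$ on both.
\end{proposition}
The proof is in Appendix~\ref{app:delay}.

\section{Conclusion}

Any positive power budget allows policy gradient to converge exponentially over a noisy analog link while using only stabilizing controllers. The noise variance enters the exponent, and the peak noise enters only a start-up delay. The exponent has the optimal order for smooth PL functions with large condition number in high dimension. Our hard functions are not LQR costs, so we do not claim that its dependence on $\kappa$ is optimal for LQR itself. Like \cite{verma}, we have assumed exact gradients at the worker.

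\appendix
\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

For a state $(x,\ell)$ of \DSD, define
\[
W=z(x)+32\ell,\qquad V=W(W/\ell)^p,\qquad p=\frac1{25\kappa}\le\frac1{50}.
\]
Then
\begin{equation}\label{eq:V}
V\ge z(x)+32\ell,\qquad\text{and}\qquad V\le33^{1.02}Z\le36Z\quad\text{if }z(x)\le Z=\ell .
\end{equation}
A subscript $+$ denotes the value after one iteration, before any restart.

\begin{lemma}\label{lem:step}
Fix a state $(x,\ell)$ and write $g=\norm{\nabla f(x)}$, $z=z(x)$. Suppose that $2\mu z\le g^2\le2Lz$, and that
\begin{equation}\label{eq:taylor}
|f(x+h)-f(x)-\inp{\nabla f(x)}h|\le\tfrac L2\norm h^2
\end{equation}
for all $\norm h\le r$. Under Assumption~\ref{as:var}, conditionally on the past, $\E V_+\le(1-2\epsilon)V$.
\end{lemma}

\begin{proof}
\emph{The decoder.} The vector $Y=\alpha y/\amp$ has mean $\alpha w$, and $\E\norm Y^2\le\alpha^2(1+1/\rho)\le2\alpha$. Also $\norm{Y-\Pi_1Y}=\max\{\norm Y-1,0\}\le\norm Y^2/4$. The same holds for $y'$ with $be_1$ in place of $w$. Hence $\norm{\hat w}\le1$, $|\hat b|\le1$, and
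\begin{equation}\label{eq:dec}
\norm{\E\hat w-\alpha w}\le\frac\alpha2,\qquad|\E\hat b-\alpha b|\le\frac\alpha2,\qquad\E\norm{\hat w}^2\le2\alpha,\qquad\E\hat b^2\le2\alpha .
\end{equation}

\emph{The change in $W$.} Let $u=(W_+-W)/W>-1$. By \eqref{eq:taylor}, \eqref{eq:dec} and $Lr^2=\ell$,
\[
W\,\E u\le-\alpha rg/2+\alpha\ell+4\ell\,\E\hat b .
\]
If $b=1$, then $rg\ge16\ell$ and $\E\hat b\le3\alpha/2$, so the right side is at most $-\alpha\ell$. If $b=-1$, then $\E\hat b\le-\alpha/2$, so it is at most $-\alpha(rg/2+\ell)$. In that case $z\le g^2/(2\mu)\le8\kappa rg$, and $\kappa\ge2$ gives $W\le16\kappa(rg/2+\ell)$. Thus
\begin{equation}\label{eq:Eu}
\E u\le-\frac{\alpha\ell}W\quad\text{always},\qquad\E u\le-\frac\alpha{16\kappa}\quad\text{if }b=-1 .
\end{equation}
Next, $W|u|\le(rg+\ell/2)\norm{\hat w}+4\ell|\hat b|$ and $rg\le\sqrt{2\ell z}$. The Minkowski and Cauchy--Schwarz inequalities give
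\[
W^2\,\E u^2\le2\alpha\big(\sqrt{2\ell z}+\tfrac92\ell\big)^2\le2\alpha\ell\big(2+\tfrac{81}{128}\big)W\le6\alpha\ell W .
\]
Therefore $\E u^2\le-6\,\E u$.

\emph{The change in $V$.} Let $q=\ell/\ell_+-1=-\hat b/(8+\hat b)$. Then $|q|\le|\hat b|/7$ and $q\le-\hat b/8+\hat b^2/56$. Since $a^p\le1+p(a-1)$ for $a>0$,
\[
\frac{V_+}V=(1+u)\big[(1+u)(1+q)\big]^p\le1+(1+p)u+p\big[q+(1+q)u^2+2qu\big].
\]
We have $(1+q)u^2\le\frac87u^2$ and $2qu\le\frac{32}7u^2+\hat b^2/224$. The last bracket is therefore at most $-\hat b/8+5\hat b^2/224+6u^2$. Taking expectations,
\[
\frac{\E V_+}V\le1+(1-35p)\,\E u+p\Big(\frac{5\alpha}{112}-\frac{\E\hat b}8\Big),\qquad1-35p\ge\frac3{10}.
\]
If $b=1$, then $\E u\le0$ and $\E\hat b\ge\alpha/2$, so this is at most $1-p\alpha/56=1-2\epsilon$. If $b=-1$, then $\E\hat b\ge-3\alpha/2$, and by \eqref{eq:Eu} it is at most $1-\frac{3\alpha}{160\kappa}+\frac\alpha{100\kappa}\le1-2\epsilon$.
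\end{proof}

In $\cP_1$, smoothness gives \eqref{eq:taylor} for all $h$, and the choice $h=-\nabla f(x)/L$ gives $g^2\le2Lz$. Lemma~\ref{lem:step} therefore applies to each of the $\lfloor T/2\rfloor$ iterations completed by time $T$. The error bound follows from \eqref{eq:V}, and $\norm{s_t}\le\amp$ holds by construction. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a chain of random directions, as in \cite{carmon}, at geometrically decreasing scales, as in \cite{yue}. Charging the algorithm an amount of information for each hidden direction follows \cite{menart}, and gated stages also appear in zeroth-order lower bounds \cite{xia}. Our gate shows a direction to the worker only after the server has located the previous one to constant relative accuracy. This costs energy of order $\sigma_N^2$, and it takes order $\kappa$ directions to halve the error.

Symbols introduced here are local to this appendix. By translation, assume $x_0=0$.

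\subsection{One block}

Fix an integer $M\ge3$, and put
\[
m_0=\lceil M\log M\rceil,\quad N=m_0+M,\quad a_i=e^{-(i-1)/(2M)},\quad R=20\sqrt M,\quad\theta=\tfrac1{300},\quad\delta=\tfrac\theta4 .
\]
Then $\sum_{i\ge j}a_i^2\le2Ma_j^2$ and $a_N^2\ge1/(eM)$. Fix $C^\infty$ functions $\phi,\chi:\R\to[0,1]$ such that
\begin{itemize}
\item $\phi=0$ on $(-\infty,\delta]$, $\phi=1$ on $[\frac12,\infty)$, $0\le\phi'\le3$, and $s-\phi(s)\le2\delta$ for $s\le\frac12$;
\item $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.
\end{itemize}
To obtain $\phi$, mollify $\min\{1,\max\{0,3(s-3\delta/2)\}\}$ with a kernel supported in $[-\delta/2,\delta/2]$. Let $\Phi(s)=\int_0^s\phi$.

For an orthonormal family $U=(u_1,\dots,u_N)$ in $\R^d$, write $\xi_i(x)=\inp{u_i}x/a_i$ and $p_i=\sum_{l\le i}a_lu_l$. Define
\[
h(x)=\tfrac12\norm x^2-\sum_ia_i^2\Phi(\xi_i),\qquad\text{so that}\qquad\nabla h(x)=x-\sum_ia_i\phi(\xi_i)u_i .
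\]
This function has many local minima, and the next term removes the spurious ones. Let $j=j(x)$ be the first index with $\xi_j<\frac12$, and put
\[
P(x)=a_j^2\,\xi_j\,\chi\big(8\norm{\nabla h(x)}/a_j\big),
\]
with $P(x)=0$ if there is no such index. We call the last factor the \emph{gate}. Finally, let
\[
\Gamma=\sum_ia_i^2\Phi(\xi_i)+\theta P,\qquad\Lambda_U(x)=\chi(\norm x/R)\,\Gamma(x),\qquad F_U(x)=\tfrac12\norm x^2-\Lambda_U(x).
\]
Let $F^{[i]}$ be the function built in the same way from $u_1,\dots,u_i$ alone, with the same $R$.

\begin{lemma}\label{lem:block}
The following hold for all $x$.
\begin{enumerate}[(a)]
\item $F_U$ is $C^\infty$, $F_U(0)=0$ and $\norm{\nabla^2F_U(x)}\le C$.
\item $\norm{x-p_N}\le C\sqrt M\,\norm{\nabla F_U(x)}$.
\item $F_U(x)-F_U(p_N)\ge\norm{x-p_N}^2/11$. The left side equals $\norm{x-p_N}^2/2$ if $\norm{x-p_N}\le a_N/2$.
\item Let $1\le i<N$, and suppose $\xi_l(x)<\delta$ for all $l>i$. Then $F_U=F^{[i+1]}$ near $x$. If also $\norm{x-p_i}>a_i/4$, then $F_U=F^{[i]}$ near $x$.
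\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a boundary point of $\{x:j(x)=j\}$, some $i\le j$ has $\xi_i=\frac12$. There $\norm{\nabla h}\ge a_i/2\ge a_j/2$, so the $j$th gate vanishes nearby. Hence $P$ is a sum of $N$ smooth functions with disjoint supports. On the $j$th support, $\norm{\nabla h}\le a_j/4$, and so $-\frac14\le\xi_j<\frac12$. Since $\norm{\nabla^2h}\le2$, the gradient of the gate has norm at most $32/a_j$. Thus
\begin{equation}\label{eq:P}
|P|\le a_j^2/2,\qquad\norm{\nabla P}\le17a_j .
\end{equation}
The function $q=\norm{\nabla h}^2$ equals $\norm x^2+\sum_ia_i^2\omega(\xi_i)$, where $\omega(s)=\phi(s)^2-2s\phi(s)$. As $\omega''$ is bounded and $U$ is orthonormal, $\norm{\nabla^2q}\le C$. On the $j$th support, $\norm{\nabla q}\le a_j$. The gate is a fixed smooth function of $q/a_j^2$, so its Hessian has norm at most $C/a_j^2$ there. It follows that $\norm{\nabla^2P}\le C$ and $\norm{\nabla^2\Gamma}\le C$.

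Moreover $\Gamma(0)=0$ and $\norm{\nabla\Gamma}\le\sqrt{2M}+17\theta\le2\sqrt M$, so $|\Gamma(x)|\le2\sqrt M\norm x$. The product rule now gives $\norm{\nabla^2\Lambda_U}\le C$ and $\norm{\nabla\Lambda_U}\le10\sqrt M=R/2$.

(b) If $\norm x\ge R$, then $\norm{\nabla F_U(x)}\ge\norm x/2\ge\norm{x-p_N}/4$. If $\norm x<R$, then $F_U=h-\theta P$ near $x$. If no $\xi_i$ is below $\frac12$, the gradient is $x-p_N$. Otherwise let $j=j(x)$.

When $\norm{\nabla h}\ge a_j/8$, \eqref{eq:P} and $17\theta\le\frac1{16}$ give $\norm{\nabla F_U}\ge\norm{\nabla h}/2$. When $\norm{\nabla h}<a_j/8$, we have $P=a_j^2\xi_j$ near $x$, and so
\[
\inp{\nabla F_U}{u_j}=a_j\big(\xi_j-\phi(\xi_j)-\theta\big)\le-\theta a_j/2 .
\]
In both cases $\norm{\nabla h}+a_j\le C\norm{\nabla F_U}$. Finally, $x-p_N=\nabla h-\sum_{i\ge j}a_i(1-\phi(\xi_i))u_i$ has norm at most $\norm{\nabla h}+\sqrt{2M}\,a_j$.

(c) Let $\psi(s)=s^2/2-\Phi(s)$. For $s\ge\frac12$ we have $\psi(s)-\psi(1)=(s-1)^2/2$. For $s<\frac12$, the bound $\psi'\le2\delta$ on $[0,\frac12]$ gives
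\[
\psi(s)-\psi(1)\ge\tfrac18-\delta+\tfrac12\min\{s,0\}^2\ge\tfrac\theta2+\tfrac19+\tfrac12\min\{s,0\}^2\ge\tfrac\theta2+\tfrac1{11}(s-1)^2 .
\]
Now $h(x)-h(p_N)=\frac12\norm{x_\perp}^2+\sum_ia_i^2(\psi(\xi_i)-\psi(1))$, where $x_\perp$ is the component of $x$ orthogonal to $U$. The term $\theta a_j^2/2$ absorbs $\theta P$, which proves the inequality for $\norm x\le R$. In particular $F_U(p_N)\le F_U(0)=0$. For $\norm x\ge R$,
\[
F_U(x)\ge\tfrac12\norm x^2-2\sqrt M\norm x\ge\tfrac25\norm x^2\ge\tfrac1{10}\norm{x-p_N}^2 .
\]
If $\norm{x-p_N}\le a_N/2$, then $\norm x<R$ and every $\xi_i\ge\frac12$, which gives the equality.

(d) Near $x$, the terms $\Phi(\xi_l)$ with $l>i$ vanish, and $j(\cdot)\le i+1$. This proves the first claim. At a nearby point $x'$ with $j(x')=i+1$ we have $\nabla h(x')=x'-p_i$. The gate therefore vanishes there if $\norm{x'-p_i}>a_i/4$, which proves the second.
\end{proof}

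\subsection{Nested blocks}

Take $n$ orthonormal families $U_0,\dots,U_{n-1}$. Put $\lambda=a_N/(8R)$, $o_0=0$ and $o_{b+1}=o_b+\lambda^bp_N(U_b)$. Let $\cB_b$ be the closed ball of radius $2R\lambda^b$ about $o_b$. These balls are nested. Define
\[
f_b(x)=\tfrac12\norm x^2-\sum_{k<b}\lambda^{2k}\Lambda_{U_k}\big((x-o_k)/\lambda^k\big),\qquad f=f_n .
\]
The $k$th summand is supported in $\cB_k$, so $f=f_b$ outside $\cB_b$. We claim that for $\norm{x-o_b}\le4R\lambda^b$, and for all $x$ if $b=0$,
\begin{equation}\label{eq:nest}
f_b(x)=f_b(o_b)+\tfrac12\norm{x-o_b}^2,\qquad f_{b+1}(x)=f_b(o_b)+\lambda^{2b}F_{U_b}\big((x-o_b)/\lambda^b\big),
\end{equation}
where the second identity is asserted for $b<n$. The first identity is clear for $b=0$ and implies the second. The second implies the first for $b+1$ by Lemma~\ref{lem:block}(c), because $4R\lambda=a_N/2$. It also shows that $f_b(o_b)$ is nonincreasing in $b$.

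Let $\mathcal S_0=\R^d\setminus\cB_1$, and $\mathcal S_b=\cB_b\setminus\cB_{b+1}$ for $1\le b<n$. For $x\in\mathcal S_b$, Lemma~\ref{lem:block}, \eqref{eq:nest} and $o_n\in\cB_{b+1}$ give
\begin{equation}\label{eq:growth}
f(x)-f(o_n)\ge\tfrac1{11}\norm{x-o_{b+1}}^2,\qquad\norm{x-o_n}\le2\norm{x-o_{b+1}}\le C\sqrt M\norm{\nabla f(x)} .
\end{equation}
On $\cB_n$, the function is $f(o_n)+\frac12\norm{x-o_n}^2$. Hence $o_n$ minimizes $f$, and there are absolute constants $C_1,C_2\ge1$ such that $f$ is $C_1$-smooth and
\[
f(x)-\fopt\le\tfrac{C_1}2\norm{x-o_n}^2\le C_2M\norm{\nabla f(x)}^2,\qquad f(0)-\fopt\le800C_1M .
\]

Choose $M=\lfloor\kappa/(2C_1C_2)\rfloor$. The function
\[
x\mapsto\frac Z{800C_1M}\Big(f\big(x\sqrt{800ML/Z}\big)-\fopt\Big)
\]
belongs to $\cP_1$. This rescaling does not depend on the families, so it can be absorbed into the scheme. We draw the $U_b$ independently and uniformly. It then suffices to prove, for a suitable $n$, that
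\begin{equation}\label{eq:goal}
\E[f(x_T)-\fopt]\ge cM\exp(-C\alpha T/M).
\end{equation}

\subsection{The price of crossing a block}

Give round $t$ the price $\pi_t=\alpha+\min\{1,\norm{s_t}^2/\sigma_N^2\}$. The total price $S=\sum_{t<T}\pi_t$ satisfies $\E S\le2\alpha T$. Let $\nu_b$ be the first time at which $x_t\in\cB_b$.

\begin{lemma}\label{lem:price}
Let $0\le b<n$ and $1\le m\le m_0$. With probability at least $3/4$, every $t$ with $\nu_b\le t\le T$ and $\sum_{\nu_b\le k<t}\pi_k<m/8$ satisfies
\begin{equation}\label{eq:far}
\norm{x_t-o_{b+1}}\ge\tfrac12\lambda^b\sqrt M\,a_{m+M},\qquad\text{and hence}\quad x_t\notin\cB_{b+1}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the seed, on $U_0,\dots,U_{b-1}$, on a value $\nu_b\le T$, and on the noise before time $\nu_b$. Gradients outside $\cB_b$ do not involve $U=U_b$ or later families. So $x_{\nu_b}$ is now fixed, $U$ is still uniform, and the later noise is independent of $U$. Shift time and rescale space so that $\nu_b=0$, $o_b=0$ and $\lambda^b=1$. Extend the scheme arbitrarily beyond its horizon. Each round costs at least $\alpha$, so only times $t<K:=\lceil N/\alpha\rceil$ matter.

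The hypothesis on $d$ gives $d\ge2N$. Given $u_1,\dots,u_{l-1}$, the vector $u_l$ is thus uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound \cite[Lemma 2.2]{ball} gives, for fixed $\norm w\le1$ and $0<s<1$,
\begin{equation}\label{eq:cap}
\Pr\big(\inp{u_l}w\ge s\mid u_1,\dots,u_{l-1}\big)\le e^{-ds^2/4}.
\end{equation}

\emph{An ideal run.} Run the scheme with the untruncated noise $\zeta_t$ and a counter $i$, initially $1$. When $x_t$ is chosen, first increase $i$ by one if $\norm{x_t-p_i}\le a_i/4$. Then give the worker $\nabla F^{[i]}(x_t)$ if $x_t\in\cB_b$, and $\nabla f(x_t)$ otherwise. Stop when the counter reaches $m+1$, or at time $K-1$.

Put $t_1=0$. For $l\ge2$, let $t_l$ be the time at which the counter reaches $l$, or $\infty$ if it never does. By construction, $t_l$ and the iterates up to and including time $t_l$ are functions of $u_1,\dots,u_{l-1}$ and the noise before $t_l$.

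Let $\mathcal A$ be the event that, for some $l\le N$, an ideal iterate $x_t\in\cB_b$ with $t\le t_l$ has $\xi_l(x_t)\ge\delta$. Since $\delta a_l/(2R)\ge c/M$, \eqref{eq:cap} gives $\Pr(\mathcal A)\le NKe^{-cd/M^2}$.

\emph{Each increment needs energy.} For $i\le m$, let $\mathcal E_i$ be the event that $t_{i+1}<\infty$ and $\sum_{t_i\le t<t_{i+1}}\norm{s_t}^2\le\sigma_N^2/8$ in the ideal run. Condition further on $u_1,\dots,u_{i-1}$, on a finite value of $t_i$, and on the noise before $t_i$.

Consider an auxiliary run from time $t_i$ in which the counter is frozen at $i$. In this run the worker is silenced from the first round in which its energy since $t_i$ would exceed $\sigma_N^2/8$. On $\mathcal E_i$, it has the same iterates as the ideal run up to time $t_{i+1}$. So $\mathcal E_i$ implies the event $\mathcal H$ that some auxiliary iterate $x_t$ with $t_i\le t<K$ lies within $a_i/4$ of $p_i$.

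Let $\mathbb P$ be the joint law of $u_i$ and the auxiliary outputs $(y_t)_{t_i\le t<K}$. Let $\mathbb Q$ be the law under which these outputs are pure Gaussian noise independent of $u_i$. Each $s_t$ is a function of $u_i$ and earlier outputs, so
\[
\frac{d\mathbb P}{d\mathbb Q}=\mathcal L(s):=\exp\Big(\frac d{\sigma_N^2}\sum_t\big(\inp{s_t}{y_t}-\tfrac12\norm{s_t}^2\big)\Big).
\]
We have $\mathcal L(s)^2=\mathcal L(2s)\exp\big(d\sum_t\norm{s_t}^2/\sigma_N^2\big)$ and $\E_{\mathbb Q}\mathcal L(2s)=1$. Hence $\E_{\mathbb Q}\mathcal L(s)^2\le e^{d/8}$.

Under $\mathbb Q$ the iterates are independent of $u_i$. If $\norm{x_t-p_i}\le a_i/4$, the unit vector along $x_t-p_{i-1}$ has inner product at least $\sqrt{15}/4$ with $u_i$. Thus $\mathbb Q(\mathcal H)\le Ke^{-15d/64}$ by \eqref{eq:cap}. By Cauchy--Schwarz,
\[
\mathbb P(\mathcal H)\le\big(Ke^{-15d/64}e^{d/8}\big)^{1/2}\le Ke^{-d/20},
\]
and so $\Pr(\mathcal E_i)\le Ke^{-d/20}$.

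\emph{Comparison with the true run.} The chi-square Chernoff bound gives $\Pr(\norm{\zeta_t}>2\sigma_N)\le e^{-d/2}$. Consider the event that $\mathcal A$ occurs, or some $\mathcal E_i$ occurs, or some $\zeta_t$ with $t<K$ is truncated. Since $d\ge CM^2\log(M/\alpha)$, its probability is at most
\[
NKe^{-cd/M^2}+NKe^{-d/20}+Ke^{-d/2}\le\tfrac14 .
\]
Suppose that it does not occur. An ideal iterate in $\cB_b$ then has $\xi_l<\delta$ for all $l>m$. Its distance from $p_N$ is therefore at least $(1-\delta)\sqrt M a_{m+M}$. An iterate outside $\cB_b$ is at distance at least $2R-\sqrt{2M}$. So all ideal iterates satisfy \eqref{eq:far}.

At an ideal iterate in $\cB_b$, the true gradient is consequently $\nabla F_U$. Apply Lemma~\ref{lem:block}(d), with $i$ the value of the counter before its update. It shows that this gradient equals the ideal answer. By induction, the true and ideal runs coincide until the ideal run stops. If it stops at $t_{m+1}$, each of the $m$ intervals $[t_i,t_{i+1})$ has price at least $1/8$, because no $\mathcal E_i$ occurs. Every true iterate reached at a price below $m/8$ is thus an ideal iterate.
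\end{proof}

\subsection{Proof of \eqref{eq:goal}}

Suppose first that $64\alpha T<m_0$. Take $n=1$ and $m=\lfloor64\alpha T\rfloor+1\le m_0$. Markov's inequality gives $\Pr(S\ge m/8)\le1/4$. By Lemma~\ref{lem:price} with $b=0$ and \eqref{eq:growth}, with probability at least $1/2$,
\[
f(x_T)-\fopt\ge Ma_{m+M}^2/44\ge cMe^{-64\alpha T/M}.
\]

Suppose now that $64\alpha T\ge m_0$. Take $n=\lceil128\alpha T/m_0\rceil\le192\alpha T/m_0$. Call block $b$ \emph{cheap} if $\nu_{b+1}\le T$ and the rounds in $[\nu_b,\nu_{b+1})$ have total price below $m_0/8$. By Lemma~\ref{lem:price}, each block is cheap with probability at most $1/4$. If $\nu_n\le T$, then either at least $n/2$ blocks are cheap or $S\ge nm_0/16$. By Markov's inequality, these events have probabilities at most $1/2$ and $1/4$.

So $x_T\notin\cB_n$ with probability at least $1/4$. In that case \eqref{eq:growth} gives $f(x_T)-\fopt\ge(2R\lambda^n)^2/11\ge M\lambda^{2n}$. Finally, $\lambda^{-2}\le CM^2$ and $n\le192\alpha T/(M\log M)$, so $\lambda^{2n}\ge\exp(-C\alpha T/M)$.

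This proves \eqref{eq:goal} on average over the families, and hence for some fixed choice of them. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Assumption~\ref{as:local} gives \eqref{eq:taylor} for $x\in\cX$ and $\norm h\le D$. Note also that $\gamma^2\le\frac12$, $\eta L\le\frac14$, $\mu\eta\le\frac18$ and $0\le\fopt\le v/2$.

\textbf{Part (a).} We show by induction that each frame starts with
\begin{equation}\label{eq:inv}
x\in\cX,\qquad\norm{\nabla f(x)-\hat g}\le E .
\end{equation}
This holds initially. It implies that the burst has energy at most $\tau\amp^2$. The burst occupies the last slot of its frame, so \eqref{eq:power} follows for every $T$.

Assume \eqref{eq:inv}, put $e=\gamma E$, and mark values at the end of the frame by $+$. Before projection, the new estimate is $\nabla f(x)+En_t/(\sqrt\tau\,\amp)$. The ball of radius $G$ contains $\nabla f(x)$, so $\norm{\hat g_+-\nabla f(x)}\le e$. The first $k_0$ frames therefore preserve \eqref{eq:inv}. After them, $x=x_0$ and $e^2=\gamma^{2k_0+2}G^2\le\mu v/2$.

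In a later frame the step has length at most $\eta G\le D$. Local smoothness gives $\norm{\nabla f(x_+)-\hat g_+}\le e+\eta L\norm{\hat g_+}=E_+$. By \eqref{eq:taylor} and the PL inequality,
\begin{align*}
z(x_+)&\le z(x)-\tfrac\eta2\norm{\nabla f(x)}^2-\tfrac\eta2(1-\eta L)\norm{\hat g_+}^2+\tfrac\eta2\norm{\hat g_+-\nabla f(x)}^2\\
&\le(1-\mu\eta)z(x)-\tfrac38\eta\norm{\hat g_+}^2+\tfrac12\eta e^2 .
\end{align*}
Using $(a+b)^2\le\frac43a^2+4b^2$, we also get
\[
e_+^2\le\tfrac12\big(e+\tfrac14\norm{\hat g_+}\big)^2\le\tfrac23e^2+\tfrac18\norm{\hat g_+}^2 .
\]
Let $\Psi=z(x)+\frac52\eta e^2$. Since $\frac5{16}\le\frac38$ and $\frac{13}6\le\frac78\cdot\frac52$,
\[
\Psi_+\le(1-\mu\eta)z(x)+\tfrac{13}6\eta e^2\le(1-\mu\eta)\Psi .
\]
After frame $k_0$ we have $\Psi\le z(x_0)+\frac54\mu\eta v$. Hence $f(x_+)\le\fopt+\Psi_+\le f(x_0)+\frac54\mu\eta v\le v$, which closes the induction. Iterating the contraction proves (a) when $\lfloor T/\tau\rfloor\ge k_0$. For smaller $T$, the bound holds because $x_T=x_0$.

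\textbf{Part (b).} By (a) and \eqref{eq:par2}, the point $\bar x=x_{T_0}$ satisfies $z(\bar x)\le Z\le H/4$ almost surely.

\emph{A safe ball.} Suppose $z(x)\le H$, and let $g=\norm{\nabla f(x)}$. Then $x\in\cX$. If $g>LD$, a step of length $D$ against the gradient would give $z(x)\ge gD-LD^2/2>H$. So $g\le LD$, and a step of length $g/L$ gives $g^2\le2Lz(x)$.

Put $r_0=\sqrt{H/(2L)}\le D/2$. For $\norm{x-\bar x}\le r_0$, \eqref{eq:taylor} at $\bar x$ yields
\[
z(x)\le Z+\sqrt{2LZ}\,r_0+\tfrac L2r_0^2=\big(\sqrt Z+\tfrac12\sqrt H\big)^2\le H .
\]
This ball therefore lies in $\cX$, and the hypotheses of Lemma~\ref{lem:step} hold at each of its points whenever $r\le D$.

\emph{The iterates stay in the ball.} The restart rule ensures $\ell\le2Z(1-\epsilon)^j$ at the start of each iteration. Since $\norm{\hat w}\le1$, the distance traveled since the last start from $\bar x$ is at most
\[
\sqrt{2Z/L}\,\sum_{j\ge0}(1-\epsilon)^{j/2}\le\frac2\epsilon\sqrt{2Z/L}=r_0 .
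\]
Every step length $r$ is at most $r_0$ as well. These bounds hold for all noise values. In this phase $\norm{s_t}\le\amp$, so \eqref{eq:power} continues to hold.

\emph{Restarts lower the potential.} Let $\tilde V=V(1-\epsilon)^{-j}$. By Lemma~\ref{lem:step}, before the restart test,
\[
\E[\tilde V_+\mid\text{past}]\le\frac{1-2\epsilon}{1-\epsilon}\,\tilde V\le(1-\epsilon)\tilde V .
\]
If a restart is triggered, \eqref{eq:V} shows that $\tilde V>64Z$ just before it and $\tilde V\le36Z$ just after it. The contraction therefore also holds after the test. As $z(x)\le\tilde V$, the expected gap after $k$ iterations is at most $36Z(1-\epsilon)^k\le v(1-\epsilon)^k$. Take $k=\lfloor(T-T_0)/2\rfloor$. \qed

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

For a stabilizing gain, $J(K)=(1+K^2)/(1-(0.95+BK)^2)$. The choice $K=-0.95B$ shows that $J^\star<2$. A gain that stabilizes both plants has $|K|<0.05$, and then $J(K)>1/(1-0.9^2)>5$ on either plant.

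Let $n_t$ be uniform on $[-\beta\Delta,\beta\Delta]$ with probability $1-\beta$, and uniform on $[-\Delta,\Delta]$ otherwise. Choose $\beta\in(0,\frac12)$ so small that the variance is at most $\sigma_N^2$ and $(1-\beta)^T\ge\frac23$. The density $\varphi$ of $n_t$ is positive on $(-\Delta,\Delta)$.

By \eqref{eq:power}, $|s_t|\le\Delta/4$ almost surely. Clip the inputs to this range, and set them to zero once a non-stabilizing gain has been used. On each plant this changes the run only on a null set. Given the seed, the outputs then have density $\prod_{t<T}\varphi(y_t-s_t)$. For both plants, this density is positive on the cube $\mathcal C=(-3\Delta/4,3\Delta/4)^T$.

The gain $K_T$ is the same function of the seed and the outputs for both plants. It must therefore stabilize both for almost every seed and almost every point of $\mathcal C$. On either plant, the outputs lie in $\mathcal C$ with probability at least $(1-\beta)^T\ge\frac23$. Hence $\E[J(K_T)-J^\star]\ge\frac23\cdot3=2$. \qed

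\end{document}
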